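# Distributional Analysis of Randomized Consensus in Switching Directed Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value on which $n$ agents agree when they repeatedly average over independent directed Erdős–Rényi graphs with link probability $p$. Its mean and variance are known in closed form. We show that, after centering and scaling, its characteristic function is within $C(1+t^4)/n$ of that of an explicit weighted sum of independent random variables. The constant $C$ does not depend on $n$, $p$ or the initial conditions. This identifies the limit laws in every regime of $p$, including the non-Gaussian ones. We also find the exact large deviation rate at thresholds near the mean. For that result we assume that $np\to\infty$, that $p$ has a limit below one, and that the initial conditions are bounded with a nondegenerate limiting empirical distribution.

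## I. Introduction

Repeated local averaging is a basic tool in distributed computation and a standard model of opinion formation [2]. Over an i.i.d. random network that is connected in expectation, it leads to agreement with probability one [3]. If communication is directed, the average of the states is not conserved, and the value agreed upon is random.

Most of what is known about this value concerns its first two moments. Tahbaz-Salehi and Jadbabaie [4] express them through eigenvectors of the moments of the weight matrix. Preciado, Tahbaz-Salehi and Jadbabaie [1] evaluate them for directed Erdős–Rényi graphs and leave the distribution as an open question. Variance bounds for other networks and protocols appear in [5]–[7]. The full law is known for special weight matrices with a Dirichlet limit, studied by Chamayou and Letac [8] and characterized by McKinlay [9].

A related problem concerns the stationary distribution of a single, static random digraph. Cooper and Frieze [10] approximate it through in-degrees. In the sparse case, Bordenave, Caputo and Salez [11] describe the empirical law of its entries by a distributional fixed-point equation. Such equations also govern stochastic recursions on static random digraphs [12].

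In this paper, we determine the distribution in the model of [1] up to an error of order $1/n$ in the characteristic function. Theorem 4 states that the consensus value $x^*$ behaves like
$$\bar x(0)+\frac1n\sum_{j=1}^n\big(x_j(0)-\bar x(0)\big)Z_j ,$$
where $\bar x(0)$ is the initial average and the $Z_j$ are independent copies of the solution of a scalar fixed-point equation. The result holds for all $0<p<1$ and all nonconstant initial conditions, including those for which a normal approximation fails. Theorem 5 lists the resulting limit laws. Theorem 7 gives an exact large deviation rate near the mean, at speed $n^2p$, when $np\to\infty$, $p\to p_0<1$, and the bounded initial conditions have a nondegenerate limiting profile. It concerns the consensus value as the network grows, whereas the rate in [13] concerns disagreement as time grows.

Section II sets up the model. Section III proves the approximation for finite networks. Section IV treats limit laws and large deviations, and Section V concludes. Some moment computations are deferred to the Appendix.

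## II. The Consensus Model and Its First Two Moments

Let $n\ge2$ and $0<p<1$, and put $N=n-1$ and $q=1-p$. Let $\xi_{jl}$, $j\neq l$, be independent Bernoulli$(p)$ variables, and let $\xi_{jj}=1$. The stochastic matrix $W$ has entries $w_{jl}=\xi_{jl}/\sum_{l'}\xi_{jl'}$. We consider
$$\mathbf x(k)=W_k\,\mathbf x(k-1),\tag{1}$$
where the $W_k$ are independent copies of $W$ and $\mathbf x(0)$ is deterministic.

For a vector $\mathbf x$, we write $\bar x$ for its average, $\mathbf x^\circ=\mathbf x-\bar x\mathbf 1$ for its centered version, and $\|\mathbf x\|$ for its Euclidean norm. The constants denoted by $C$ or implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. Falling factorials are written $(m)_a$.

Let $m\sim\mathrm{Bin}(N,p)$ be the out-degree of an agent, and let $w=1/(1+m)$. Define
$$f=\mathbb Ew=\frac{1-q^n}{np},\qquad \lambda=\frac{nf-1}{N}=\frac1N\sum_{k=1}^Nq^k=\frac{q(1-q^N)}{Np},\qquad \varepsilon=1-\lambda .$$
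Then $\mathbb EW=\lambda I_n+(\varepsilon/n)\mathbf 1\mathbf 1^T$ and $f=\lambda+\varepsilon/n$. Since $1-q^k\asymp\min(1,kp)$, we have
$$\lambda\asymp\frac q{1+np},\qquad \varepsilon\asymp\min(1,np).\tag{2}$$

By symmetry, $\sum_j\mathbb Ew_{j1}^2=\sum_l\mathbb Ew_{1l}^2=f$. The matrix $\mathbb E[W^TW]$ thus has diagonal entries $f$, equal off-diagonal entries and unit row sums, so it equals $\mathbb EW$. If $\mathbf y$ is centered, then $\mathbf X=W\mathbf y$ has independent coordinates, and
$$\mathbb EX_j=\lambda y_j,\qquad \sum_j\mathbb EX_j^2=\lambda\|\mathbf y\|^2,\qquad \sum_j\operatorname{var}X_j=\lambda\varepsilon\|\mathbf y\|^2.\tag{3}$$

In particular, $\mathbb E\|\mathbf x(k)^\circ\|^2\le\lambda^k\|\mathbf x(0)^\circ\|^2$. The largest state never increases and the smallest never decreases, so all states converge almost surely to a common value $x^*$. In our notation, the main result of [1] is
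$$\mathbb Ex^*=\bar x(0),\qquad \operatorname{var}x^*=\frac{\lambda\,\|\mathbf x(0)^\circ\|^2}{n(n+\lambda)} .$$
For nonconstant $\mathbf x(0)$, we therefore set
$$\mathbf a=\frac{\mathbf x(0)^\circ}{\|\mathbf x(0)^\circ\|},\qquad Y=\frac{n\,(x^*-\bar x(0))}{\sqrt\lambda\,\|\mathbf x(0)^\circ\|}.$$
The variable $Y$ has mean zero and variance $n/(n+\lambda)$.

## III. Distributional Analysis for Finite Erdős–Rényi Graphs

### A. The Weight of a Single Agent

The influence of an agent on $x^*$ is a weighted sum of the influences of the agents who listen to it. Treating those influences as independent leads to the equation
$$Z\overset{d}{=}\sum_{j=1}^n w_{j1}Z_j,\tag{4}$$
where the $Z_j$ are independent copies of $Z$, independent of $W$. The entries of a column of $W$ are independent, so the terms of this sum are independent.

Equation (4) defines a fixed point of a smoothing transformation [14]. We solve it by the standard contraction method [15], keeping all estimates uniform in $n$ and $p$.

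**Lemma 1.** *Equation (4) has a unique solution in law with mean one and finite variance. It satisfies*
$$Z\ge0,\qquad \operatorname{var}Z=\lambda,\qquad \mathbb EZ^4\lesssim1,\qquad \mathbb E(Z-1)^4\lesssim\lambda .$$
*Moreover, $\zeta=(Z-1)/\sqrt\lambda$ can be coupled with a standardized $\mathrm{Bin}(N,p)$ variable $\hat B$ so that $\mathbb E(\zeta-\hat B)^2\le2f$.*

*Proof.* For i.i.d. pairs $(Z_j,Z_j')$ with equal means,
$$\mathbb E\Big(\sum_jw_{j1}(Z_j-Z_j')\Big)^2=f\,\mathbb E(Z_1-Z_1')^2 .$$
Since $f<1$, the map in (4) is a contraction on mean-one laws in the quadratic Wasserstein distance. This gives existence and uniqueness. Iterating from the constant $1$ gives $Z\ge0$. Next,
$$\sum_j\operatorname{var}w_{j1}=f-f^2-(1-f)^2/N=(1-f)\lambda .\tag{5}$$
Taking variances in (4) yields $\operatorname{var}Z=f\operatorname{var}Z+(1-f)\lambda$, so $\operatorname{var}Z=\lambda$.

Let $M_{k,t}$ be the $k$th moment of the $t$th iterate, and expand the $k$th power of the sum in (4). Terms with all indices equal contribute at most $fM_{k,t}$. A pattern with $h\ge2$ distinct indices contributes at most a product of lower moments times
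$$\sum_{j_1,\dots,j_h\text{ distinct}}\mathbb Ew_{j_11}\cdots\mathbb Ew_{j_h1}\le1-f^2\le2(1-f).$$
Here we used $\sum_j\mathbb Ew_{j1}=1$ and $\mathbb Ew_{11}=f$. Successively for $k=2,3,4$, we obtain $M_{k,t+1}\le fM_{k,t}+C(1-f)$ and hence $M_{k,t}\lesssim1$. Fatou's lemma gives $\mathbb EZ^4\lesssim1$.

This proves $\mathbb E(Z-1)^4\lesssim\lambda$ when $\lambda>1/2$. If $\lambda\le1/2$, then $f\le3/4$. Write $Z-1$ as the sum of the independent centered terms $w_{j1}(Z_j-1)+(w_{j1}-\mathbb Ew_{j1})$. The inequality $(a+b)^4\le\frac54a^4+Cb^4$ and (5) give
$$\mathbb E(Z-1)^4\le3\lambda^2+\tfrac{15}{16}\,\mathbb E(Z-1)^4+C\lambda ,$$
which proves the bound in this case as well.

Finally, realize $Z$ as the right side of (4), and let $B=\sum_{j\ne1}\xi_{j1}$. Then $\operatorname{cov}(Z,B)=q(1-f)$, while $\operatorname{var}Z\operatorname{var}B=q^2(1-q^N)\le q^2$. The correlation of $Z$ and $B$ is therefore at least $1-f$, which gives the last claim. ∎

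### B. One Step of the Dynamics

The entries within a row of $W$ are dependent. Given its out-degree, an agent samples its neighbors without replacement. The next lemma controls the effect of this dependence. Its proof differentiates the characteristic function, in the manner of the Stein–Tikhomirov method.

**Lemma 2.** *Let $N\ge3$, and let $(\xi_j)$ be the indicator of a uniform $m$-subset of $\{1,\dots,N\}$. Put $\pi=m/N$ and*
$$h(t)=\pi e^{\mathrm it(1-\pi)}+(1-\pi)e^{-\mathrm it\pi}-1 .$$
*Then, for every $\mathbf z\in\mathbb R^N$,*
$$\Big|\mathbb Ee^{\mathrm i\sum_j(\xi_j-\pi)z_j}-1-\sum_jh(z_j)\Big|\lesssim\pi(1-\pi)\Big(\frac{\|\mathbf z\|^2}N+\sqrt N\,|\bar z|\,\|\mathbf z\|\Big)+\frac{(m)_2(N-m)_2}{N^4}\|\mathbf z\|^4 .$$

*Proof.* The cases $m=0$ and $m=N$ are trivial. We have
$$h'(t)=\mathrm i\pi(1-\pi)(e^{\mathrm it}-1)e^{-\mathrm it\pi},\qquad |h'(t)|\le\pi(1-\pi)|t| .$$
Centering $\mathbf z$ leaves the expectation unchanged and changes $\sum_jh(z_j)$ by at most $2\pi(1-\pi)\sqrt N|\bar z|\|\mathbf z\|$. We may therefore assume that $\bar z=0$.

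Let $S=\sum_j\xi_jz_j=N^{-1}\sum_{j,l}z_j(\xi_j-\xi_l)$, and let $\chi(t)=\mathbb Ee^{\mathrm itS}$ for $0\le t\le1$. Put
$$\kappa=\frac{m(N-m)}{N(N-1)},\qquad \pi'=\frac{m-1}{N-2},\qquad R=\kappa\pi'(1-\pi')\|\mathbf z\|^4 .$$
Conditioning on $(\xi_j,\xi_l)$ gives
$$\chi'(t)=\frac{\mathrm i\kappa}N\sum_{j\ne l}z_j\,(e^{\mathrm itz_j}-e^{\mathrm itz_l})\,\mathbb Ee^{\mathrm itS_{jl}},$$
where $S_{jl}$ is the sum of a uniform sample of $m-1$ of the other $N-2$ coordinates. Its mean is $-\pi'(z_j+z_l)$, and its variance is at most $2\pi'(1-\pi')\|\mathbf z\|^2$. Replacing $S_{jl}$ by its mean thus changes $\chi'(t)$ by $O(R)$. With $\psi(t)=N^{-1}\sum_le^{\mathrm itz_l}$, we get
$$\chi'(t)=\mathrm i\kappa\sum_jz_j\Big[e^{\mathrm it(1-\pi')z_j}\psi(-\pi't)-e^{-\mathrm it\pi'z_j}\psi((1-\pi')t)\Big]+O(R).$$

Since $\mathbf z$ is centered, $|\psi(b)-1|\le b^2\|\mathbf z\|^2/(2N)$ and $|\sum_jz_je^{\mathrm ibz_j}|\le|b|\|\mathbf z\|^2$ for real $b$. Replacing both values of $\psi$ by $1$ therefore costs $O(R)$, and
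$$\chi'(t)=\mathrm i\kappa\sum_jz_j(e^{\mathrm itz_j}-1)e^{-\mathrm it\pi'z_j}+O(R).$$
Now $\kappa=\pi(1-\pi)(1+O(1/N))$, $\pi'=\pi+O(1/N)$ and $|e^{\mathrm itz_j}-1|\le\min(2,|z_j|)$. Hence
$$\chi'(t)=\sum_jz_jh'(tz_j)+O\big(R+\pi(1-\pi)\|\mathbf z\|^2/N\big).$$
Integrating over $[0,1]$ proves the lemma. ∎

We apply Lemma 2 with a random $m\sim\mathrm{Bin}(N,p)$ independent of $Z$. Define
$$u=Zw,\qquad v=u\pi=\frac{Z(1-w)}N,\qquad s=u^2\pi(1-\pi),\qquad D=|Z-1|+|w-f| .$$
The variables $V=v-\varepsilon/n$ and $U=u-v-\lambda$ are centered, and $U+V=u-f$. We have
$$|u-f|\le D,\qquad |V|\le D/N,\qquad |U|\le2D,$$
and $\mathbb ED^2\le4\lambda$ by (5). The Appendix shows that, for $n\ge4$ and $q\ge n^{-3}$,
$$\begin{gathered}\mathbb Es+\mathbb E[D|V|]\lesssim\frac{\lambda\varepsilon}n,\qquad \mathbb E[sD]\lesssim\frac{\lambda^{3/2}\varepsilon}n,\qquad \mathbb E[sD^2]\lesssim\frac{\lambda^2\varepsilon}n,\\ \mathbb E\,\frac{u^4(m)_2(N-m)_2}{N^4}\lesssim\frac{\lambda^2\varepsilon}{n^2}.\end{gathered}\tag{6}$$

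Let $\varphi(t)=\mathbb Ee^{\mathrm itZ}$, and define
$$\Phi(\mathbf x)=e^{\mathrm in\bar x}\prod_{j=1}^n\varphi(x_j-\bar x).$$
We show that (1) nearly conserves $\Phi$ in expectation, with an error controlled by the current disagreement. Charging errors to the disagreement is the idea behind the second-moment bound of Frasca and Hendrickx [6]. The lemma is also an approximate counterpart of the exact invariance of independent gamma variables in the Dirichlet case [8], [9].

**Lemma 3.** *Let $n\ge4$ and $q\ge n^{-3}$. Let $\mathbf y$ be centered, and put $\tau=\sqrt\lambda\,\|\mathbf y\|$. Then*
$$|\mathbb E\Phi(W\mathbf y)-\Phi(\mathbf y)|\lesssim\eta,\qquad\text{where}\quad\eta=\frac{\varepsilon(\tau^2+\tau^4)}n .$$

*Proof.* Since $|\Phi|\le1$, we may assume that $\eta\le1$. Note that $\varepsilon\tau^3/n\le\eta$. Let $\mathbf X=W\mathbf y$, take $Z_1,\dots,Z_n$ as in (4), and set
$$\alpha_r=\mathbb Ee^{\mathrm iZ_rX_r},\qquad \beta_r=\prod_{j=1}^n\mathbb Ee^{\mathrm iy_jZ_rw_{rj}} .$$
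Applying (4) to each column gives $\Phi(\mathbf y)=\prod_r\beta_r$.

*Step 1: comparison of $\alpha_r$ and $\beta_r$.* We write $\approx$ for equality up to errors whose moduli, summed over $r$, are $O(\eta)$. For row $r$, take $Z=Z_r$ and let $m$ be the out-degree of $r$. Since $\sum_{j\neq r}y_j=-y_r$,
$$Z_rX_r=(\lambda+U)y_r+\sum_{j\ne r}(\xi_{rj}-\pi)\,uy_j .$$
Put $H=\sum_{j=1}^nh(uy_j)$, so that $|H|\le s\|\mathbf y\|^2/2$. By Lemma 2,
$$\mathbb E\Big[e^{\mathrm i\sum_{j\ne r}(\xi_{rj}-\pi)uy_j}\,\Big|\,Z,m\Big]$$
differs from $1+H$ by at most a constant times
$$s\Big(\frac{\|\mathbf y\|^2}n+\frac{|y_r|\|\mathbf y\|}{\sqrt n}+y_r^2\Big)+\frac{u^4(m)_2(N-m)_2}{N^4}\|\mathbf y\|^4 .$$
The term $sy_r^2$ accounts for including $j=r$ in $H$. By (6) and $\sum_r|y_r|\le\sqrt n\|\mathbf y\|$, it follows that
$$e^{-\mathrm i\lambda y_r}\alpha_r\approx\mathbb E\big[e^{\mathrm iy_rU}(1+H)\big].$$

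Let $\omega=\mathrm i\,\mathbb E[UH]$ and $A_r=\mathbb Ee^{\mathrm iy_r(U+V)}$. The number $\omega$ does not depend on $r$, and (6) gives
$$|\omega|\,\|\mathbf y\|\lesssim\varepsilon\tau^3/n\le\eta .\tag{7}$$
Taylor's formula and $\mathbb EV=0$ give
$$\big|\mathbb E[e^{\mathrm iy_rU}H]-\mathbb EH-\omega y_r\big|\lesssim y_r^2\|\mathbf y\|^2\,\mathbb E[sD^2],$$
$$\big|A_r-\mathbb Ee^{\mathrm iy_rU}\big|\le y_r^2\big(\mathbb E|UV|+\mathbb EV^2/2\big)\lesssim y_r^2\,\mathbb E[D|V|].$$
Using (6) again, we obtain
$$e^{-\mathrm i\lambda y_r}\alpha_r\approx A_r+\mathbb EH+\omega y_r .\tag{8}$$

We now turn to $\beta_r$. Centering each of its factors gives
$$e^{-\mathrm i\lambda y_r}\beta_r=A_r\prod_{j\ne r}(1+g(y_j)),\qquad 1+g(t)=\mathbb E\big[e^{\mathrm itV}(1+h(ut))\big].$$
Here $|1+g|\le1$. By (6),
$$|g(t)|\le t^2(\mathbb EV^2+\mathbb Es)\lesssim\frac{\lambda\varepsilon t^2}n,$$
$$|g(t)-\mathbb Eh(ut)|\le t^2\,\mathbb EV^2+|t|^3\,\mathbb E[s|V|]\lesssim\frac{\varepsilon(\lambda t^2+\lambda^{3/2}|t|^3)}{n^2}.$$
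Thus $\Gamma=\sum_j|g(y_j)|$ satisfies $\Gamma\lesssim\varepsilon\tau^2/n$ and $n\Gamma^2\lesssim\eta$. The product over $j\ne r$ differs from $1+\sum_{j\ne r}g(y_j)$ by at most $\Gamma^2$. Also, $|A_r-1|\lesssim\lambda y_r^2$ and $|\mathbb EH|\lesssim\varepsilon\tau^2/n$. Therefore
$$e^{-\mathrm i\lambda y_r}\beta_r\approx A_r(1+\mathbb EH)\approx A_r+\mathbb EH .\tag{9}$$

It remains to absorb the term $\omega y_r$ in (8). We have $|A_r-1|\le|y_r|\,\mathbb ED$, so $|e^{-\mathrm i\lambda y_r}\beta_r-1|\lesssim\sqrt\lambda|y_r|+\Gamma$. Together with (7), this gives
$$\sum_r\big|e^{-\mathrm i\lambda y_r}\beta_r(e^{\omega y_r}-1)-\omega y_r\big|\lesssim|\omega|^2\|\mathbf y\|^2+|\omega|\|\mathbf y\|(\tau+\sqrt n\,\Gamma)\lesssim\eta .$$
Combining this with (8) and (9), we conclude that
$$\sum_r|\alpha_r-\beta_re^{\omega y_r}|\lesssim\eta .\tag{10}$$

*Step 2: comparison of the products.* Since $\mathbf y$ is centered, $\prod_r\beta_re^{\omega y_r}=\Phi(\mathbf y)$. Relabel the agents so that every partial sum of the $y_r$ has modulus at most $\max_r|y_r|$. This is achieved by choosing, whenever the current sum is nonzero, a next term of the opposite sign.

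Every partial product $\prod_{j<r}\beta_je^{\omega y_j}$ then has modulus at most $e^{|\omega|\|\mathbf y\|}\lesssim1$. Since $|\alpha_j|\le1$, telescoping and (10) give
$$\Big|\prod_r\alpha_r-\Phi(\mathbf y)\Big|\lesssim\eta .\tag{11}$$

*Step 3: recentering.* Let $T=\sum_j(Z_j-1)$ and $S=\sum_jZ_jX_j$. Then $\mathbb E\Phi(\mathbf X)=\mathbb Ee^{\mathrm iS-\mathrm i\bar XT}$ and $\mathbb Ee^{\mathrm iS}=\prod_r\alpha_r$. By (3),
$$\mathbb E(\bar XT)^2=(\varepsilon\tau^2/n^2)\,n\lambda\le\eta .$$
In view of (11), it suffices to prove that $|\mathbb E[\bar XTe^{\mathrm iS}]|\lesssim\eta$.

Define
$$\rho_j=\mathbb E[(Z_j-1)e^{\mathrm iZ_jX_j}],\qquad P_r=\prod_{l\ne r}\alpha_l,\qquad P_{rj}=\prod_{l\ne r,j}\alpha_l,\qquad Q_r=\sum_{j\ne r}\rho_jP_{rj}.$$
The pairs $(Z_j,X_j)$ are independent. Hence $\mathbb E[Te^{\mathrm iS}\mid X_r]=F_r(X_r)$, where
$$F_r(x)=P_r\,\mathbb E[(Z-1)e^{\mathrm iZx}]+Q_r\,\varphi(x).$$
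By Taylor's formula and Lemma 1, $\rho_j=\mathrm i\lambda^2y_j+O(\mathbb EX_j^2)$. Moreover, $|P_{rj}-P_r|\le|1-\alpha_j|\le\mathbb E|X_j|$, and $\sum_{j\ne r}y_jP_r=-y_rP_r$. By (3) and the Cauchy–Schwarz inequality,
$$|Q_r|\lesssim\tau^2+\lambda^2\|\mathbf y\|(1+\tau)\lesssim1+\tau^2 .$$
So $F_r$ has Lipschitz constant $O(1+\tau^2)$. Since $\bar X=n^{-1}\sum_r(X_r-\mathbb EX_r)$,
$$|\mathbb E[\bar XTe^{\mathrm iS}]|\le\frac1n\sum_r\big|\mathbb E[(X_r-\mathbb EX_r)F_r(X_r)]\big|\lesssim\frac{1+\tau^2}n\sum_r\operatorname{var}X_r=\eta .$$
This proves the lemma. ∎

### C. Distribution of the Consensus Value

Summing the one-step errors along a trajectory gives our main result.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0<p<1$, let $\mathbf x(0)$ be nonconstant, and let $\zeta_1,\dots,\zeta_n$ be independent copies of the variable $\zeta$ of Lemma 1. Then, for all real $t$,*
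$$\Delta(t):=\Big|\mathbb Ee^{\mathrm itY}-\mathbb Ee^{\mathrm it\sum_ja_j\zeta_j}\Big|\le\frac{C(1+t^4)}n .\tag{12}$$
*If $p\le1-n^{-3}$, then*
$$\Delta(t)\le\frac{C(t^2+t^4)}n .\tag{13}$$

*Proof.* Both variables are centered with variance at most one, so $\Delta(t)\le t^2$. We may thus assume that $n\ge4$.

Suppose first that $q\ge n^{-3}$. Run (1) from the centered vector $\mathbf y=t\mathbf a/\sqrt\lambda$, and denote this trajectory by $\mathbf y(k)$. By linearity, it converges to $(tY/n)\mathbf 1$. Hence
$$\Phi(\mathbf y(0))=\mathbb Ee^{\mathrm it\sum_ja_j\zeta_j},\qquad \mathbb E\Phi(\mathbf y(k))\to\mathbb Ee^{\mathrm itY}.$$
Let $e_k=\mathbb E\|\mathbf y(k)^\circ\|^2$ and $e_k'=\mathbb E\|\mathbf y(k)^\circ\|^4$. Since $W\mathbf 1=\mathbf 1$ and $\Phi(\mathbf x+b\mathbf 1)=e^{\mathrm inb}\Phi(\mathbf x)$, Lemma 3 applies conditionally at every step. It gives
$$\Delta(t)\lesssim\frac\varepsilon n\sum_{k\ge0}(\lambda e_k+\lambda^2e_k').\tag{14}$$

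By (3), $\varepsilon\sum_ke_k\le\|\mathbf y\|^2$. The range of the states does not increase, so the coordinates of $\mathbf X=W_{k+1}\mathbf y(k)^\circ$ are bounded by $2\|\mathbf y\|$. Given $\mathbf y(k)$, they are independent and satisfy $\operatorname{var}(X_j^2)\le16\|\mathbf y\|^2\operatorname{var}X_j$. As $\|\mathbf y(k+1)^\circ\|\le\|\mathbf X\|$, (3) yields
$$e_{k+1}'\le\lambda e_k'+16\|\mathbf y\|^2\varepsilon e_k .$$
Thus $\varepsilon\sum_ke_k'\le17\|\mathbf y\|^4$. Since $\lambda\|\mathbf y\|^2=t^2$, inequality (14) proves (13), and hence (12).

Now suppose that $q<n^{-3}$. With probability at least $1-1/n$, the first graph is complete and $Y=0$. Couple each $\zeta_j$ with $\hat B_j$ as in Lemma 1, independently over $j$. With probability at least $1-1/n$, all $n$ binomial variables equal $N$, and then $\sum_ja_j\hat B_j=0$. The remainder $\sum_ja_j(\zeta_j-\hat B_j)$ is centered, with variance at most $2f\lesssim1/n$. Both characteristic functions are therefore $1+O((1+t^2)/n)$, which proves (12). ∎

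The order $1/n$ in (13) cannot be improved. Indeed, the variance formula of [1] gives $\Delta(t)/t^2\to\lambda/(2(n+\lambda))$ as $t\to0$, and $\lambda\asymp1$ when $n\to\infty$ with $np$ bounded.

By Fourier inversion, (12) gives $\mathbb EF(Y)$ to within a multiple of $1/n$ for every Schwartz function $F$. The theorem also separates the two ingredients of the problem. The network enters only through the scalar law (4), and the initial conditions enter only through the coefficients $a_j$.

## IV. Asymptotic Analysis for Large Networks

### A. Limit Laws

We now let $n\to\infty$, with $p$ and the nonconstant vector $\mathbf x(0)$ depending on $n$. Label the agents so that $|a_1|\ge|a_2|\ge\cdots$.

For $c>0$, let $Z^{(c)}$ be the solution with mean one and finite variance of
$$Z\overset d=\frac{Z_0}{1+P_0}+\sum_{j=1}^{P}\frac{Z_j}{2+P_j}.\tag{15}$$
Here $P,P_0,P_1,\dots$ are Poisson$(c)$, the $Z_j$ are copies of $Z$, and all are independent. The coefficients have expected sum $1$, and their squares have expected sum $(1-e^{-c})/c<1$. The contraction argument of Lemma 1 therefore gives existence, uniqueness and nonnegativity. Let $Z^{(0)}$ be exponential with mean one.

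**Theorem 5.** *Suppose that $a_j\to a_j^\infty$ for every $j$. For a standardized random variable $\zeta^\infty$, put*
$$Y^\infty=\sum_{j\ge1}a_j^\infty\zeta_j^\infty+\Big(1-\sum_{j\ge1}(a_j^\infty)^2\Big)^{1/2}G,$$
*where the $\zeta_j^\infty$ are copies of $\zeta^\infty$, $G$ is standard normal, and all are independent.*

1. *If $np\to c\in[0,\infty)$, then $Y\Rightarrow Y^\infty$, with $\zeta^\infty$ the standardization of $Z^{(c)}$.*
2. *If $npq\to\infty$, then $Y\Rightarrow G$.*
3. *If $nq\to c\in(0,\infty)$, then $Y\Rightarrow Y^\infty$, with $\zeta^\infty=(c-\mathrm{Poisson}(c))/\sqrt c$.*
4. *If $nq\to0$, then for every $t$,*
$$\mathbb Ee^{\mathrm itY}-\exp\Big(Nq\sum_j\big(e^{-\mathrm ita_j/\sqrt{Nq}}-1\big)\Big)\to0 .$$

*In cases 1 and 3, the limit is Gaussian if and only if $\max_j|a_j|\to0$.*

*Proof.* By Theorem 4, we may replace $Y$ by $\sum_ja_j\zeta_j$. Since $\|\mathbf a\|=1$, we may also replace $\zeta$ by any centered variable whose quadratic Wasserstein distance from $\zeta$ tends to zero.

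In cases 2–4 we have $f\to0$, so Lemma 1 allows us to use $\hat B$. In case 2, $\hat B$ converges to $\zeta^\infty=G$ in that distance.

A Bernoulli$(q)$ and a Poisson$(q)$ variable can be coupled with mean square difference $O(q^2)$. Summing $N$ independent such couplings shows that, when $q\to0$, we may replace $\hat B$ by $(Nq-\mathrm{Poisson}(Nq))/\sqrt{Nq}$. This identifies $\zeta^\infty$ in case 3. It also proves case 4, because $\sum_ja_j=0$.

In case 1, (4) says that $\mathcal L_n(t)=\mathbb Ee^{-tZ}$, $t\ge0$, satisfies
$$\mathcal L_n(t)=\mathbb E\mathcal L_n\Big(\frac t{1+m}\Big)\Big[1+p\Big(\mathbb E\mathcal L_n\Big(\frac t{2+m'}\Big)-1\Big)\Big]^N,$$
where $m'\sim\mathrm{Bin}(N-1,p)$. The fourth moments of $Z$ are bounded, so its laws are relatively compact in the quadratic Wasserstein distance. Let $\mathcal L$ be the Laplace transform of a limit point.

If $c>0$, the displayed equation converges to the Laplace transform version of (15). If $c=0$, its right side equals
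$$\mathcal L_n(t)+Np\big[\mathcal L_n(t/2)-2\mathcal L_n(t)+\mathcal L_n(t)\mathcal L_n(t/2)\big]+O((Np)^2).$$
The bracket must vanish in the limit, so
$$1/\mathcal L(t)-1=2\big(1/\mathcal L(t/2)-1\big).$$
Iterating and using $\mathcal L'(0+)=-1$ gives $\mathcal L(t)=1/(1+t)$. Thus $Z$ converges to $Z^{(c)}$ for every $c\ge0$, and the limiting variance is positive by (2).

In cases 1–3, it remains to consider $\sum_ja_j\zeta_j^\infty$. For fixed $M$, the first $M$ terms converge. For $j>M$ we have $|a_j|\le M^{-1/2}$. The logarithm of the characteristic function of the remaining terms is therefore $-\frac{t^2}2\sum_{j>M}a_j^2$, up to an error that vanishes as $M\to\infty$, uniformly in $n$. Letting $n\to\infty$ and then $M\to\infty$ gives $Y^\infty$, which is standard normal in case 2.

In cases 1 and 3, $\zeta^\infty$ is bounded on one side and so is not Gaussian. By Cramér's decomposition theorem, independent summands of a Gaussian variable are Gaussian. Hence $Y^\infty$ is Gaussian exactly when $a_1^\infty=0$. ∎

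Every sequence of networks and nonconstant initial conditions has a subsequence covered by Theorem 5. As an example, let one agent start at $1$ and all others at $0$. If $np\to c<\infty$, then $nx^*\Rightarrow Z^{(c)}$. If $npq\to\infty$, the same initial condition produces Gaussian fluctuations.

### B. Large Deviations

Theorem 4 does not resolve exponentially small probabilities. To compute them, we need an auxiliary bound on how far the consensus value can move from the current average. Write $d=np$.

**Lemma 6.** *There is an absolute constant $K$ such that, if $d\ge3K$, $|\theta|\le d/(3K)$ and $\mathbf x(0)\in[0,1]^n$, then*
$$\mathbb Ee^{\theta n(x^*-\bar x(0))}\le\exp\big(K\theta^2\|\mathbf x(0)^\circ\|^2/d\big).$$

*Proof.* Let $\mathbf y$ be centered with range at most one. Put $\mathbf X=W\mathbf y$ and $\nu=\|\mathbf y\|^2/N$, and suppose that $d\ge1$ and $|t|\le d/16$.

Given the out-degree $m$ of agent $r$, we have $X_r=by_r+wS$, where $b=w(1-m/N)$ has mean $\lambda$. The variable $S$ is the sum of $m$ values sampled without replacement from $(y_j+y_r/N)_{j\ne r}$. These values are centered, bounded by one, and have mean square at most $\nu$.

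By [16, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence, if $w\le2/d$,
$$\mathbb E[e^{tX_r}\mid m]\le e^{tby_r}(1+t^2w^2\nu)^m\le e^{2t^2\nu/d}\big(1+tby_r+4t^2y_r^2/d^2\big).$$
The event $w>2/d$ has probability at most $e^{-d/8}$, by Chernoff's bound. On that event we use
$$\mathbb E[e^{tX_r}\mid m]\le1+tby_r+t^2e^{|t|}(y_r^2+\nu).$$
Multiplying this second bound by $e^{2t^2\nu/d}\ge1$ and averaging over $m$ gives
$$\mathbb Ee^{tX_r}\le\exp\big(t\lambda y_r+Ct^2(y_r^2+\nu)/d\big).\tag{16}$$

Let $K\ge11$ and $\gamma=K\theta^2/d$. The hypotheses give $\gamma\le\min(\theta^2,|\theta|)/3\le\log\cosh\theta$. Since $x^{-2}\log\cosh x$ decreases for $x>0$, we have $e^{\gamma x^2}\le\cosh(\theta x)$ for $|x|\le1$. Using (16) with $t=2\theta$, together with $(1+e^{2x})/2\le e^{x+x^2/2}$ and $\lambda\le1/d$, we obtain
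$$\mathbb Ee^{\theta X_r+\gamma X_r^2}\le\frac{1+\mathbb Ee^{2\theta X_r}}2\le\exp\big(\theta\lambda y_r+C'\theta^2(y_r^2+\nu)/d\big),$$
where $C'$ does not depend on $K$.

Take $K=\max(11,3C')$. The product of these bounds over $r$ is then at most $e^{\gamma\|\mathbf y\|^2}$. Thus $\exp(\theta n\bar x(k)+\gamma\|\mathbf x(k)^\circ\|^2)$ is a supermartingale, and Fatou's lemma completes the proof. ∎

**Theorem 7.** *Suppose that $np\to\infty$ and $p\to p_0\in[0,1)$. Suppose that $\mathbf x(0)\in[0,1]^n$ and that its empirical distribution converges weakly to a nondegenerate law $\mu$ with mean $z_0$. Define*
$$\Lambda(\theta,z)=\int\frac{\log\big(1+p_0(e^{\theta(x-z)}-1)\big)}{p_0}\,\mu(dx),\qquad J(z)=-\inf_{\theta\in\mathbb R}\Lambda(\theta,z),$$
*where the integrand is $e^{\theta(x-z)}-1$ if $p_0=0$. There is $\delta>0$, depending only on $\mu$ and $p_0$, such that*
$$\lim_{n\to\infty}\frac1{n^2p}\log\mathbb P(x^*\ge z)=-J(z)\qquad\text{for }z_0<z<z_0+\delta .$$

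*Proof.* The function $\Lambda$ is smooth, bounded below and strictly convex in $\theta$. It satisfies $\Lambda(0,z)=0$ and $\partial_\theta\Lambda(0,z)=z_0-z$. The infimum may therefore be restricted to $\theta\ge0$ when $z\ge z_0$, and to $\theta\le0$ when $z\le z_0$. It follows that $J$ is nondecreasing to the right of $z_0$ and nonincreasing to the left. By the implicit function theorem, $J$ is smooth near $z_0$, the infimum is attained there, and
$$J(z_0)=J'(z_0)=0,\qquad J''(z_0)=\frac1{(1-p_0)\operatorname{var}\mu}>0 .$$

Let $X_r=x_r(1)$. Then $X_r-z$ has the sign of $S_r=\sum_j\xi_{rj}(x_j(0)-z)$, and $d^{-1}\log\mathbb Ee^{\theta S_r}\to\Lambda(\theta,z)$ uniformly in $r$. For each fixed $z$, Chernoff's bound gives, uniformly in $r$,
$$\begin{aligned}\mathbb P(X_r\ge z)&\le e^{-d(J(z)-o(1))}\quad\text{if }z\ge z_0,\\ \mathbb P(X_r\le z)&\le e^{-d(J(z)-o(1))}\quad\text{if }z\le z_0.\end{aligned}\tag{17}$$

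For the lower bound, we use the Gärtner–Ellis theorem [17, Theorem 2.3.6]. It states that if normalized logarithmic moment generating functions converge to a finite differentiable function on $\mathbb R$, then a large deviation principle holds with its Legendre transform as rate. This applies to $S_r/d$ along any sequence of indices $r$.

For $z$ near $z_0$, the point $0$ is interior to the range of $\partial_\theta\Lambda(\cdot,z)$. The rate is therefore continuous at $0$, where it equals $J(z)$. Hence $\mathbb P(X_r\ge z)\ge e^{-d(J(z)+o(1))}$ uniformly in $r$. Since $x^*\ge\min_rX_r$ and the $X_r$ are independent,
$$\mathbb P(x^*\ge z)\ge e^{-nd(J(z)+o(1))}.$$

For the upper bound, put $\kappa=J'(z)>0$ and $F(x)=\kappa(x-z)+K\kappa^2(x-z)^2$. We claim that, if $z$ is close enough to $z_0$, then $\kappa\le1/(3K)$ and
$$J(x)\ge J(z)+F(x)\qquad\text{for all }x\in[0,1].\tag{18}$$
To see this, fix an interval around $z_0$ on which $J''$ is bounded below by a positive constant. On this interval, (18) follows from Taylor's formula once $\kappa$ is small. Outside it, $J$ is bounded away from zero by monotonicity, while $J(z)+F(x)\to0$ uniformly as $z\to z_0$.

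Apply Lemma 6 conditionally on $\mathbf x(1)$, with $\theta=\kappa d$. Since $\|\mathbf x(1)^\circ\|^2\le\sum_r(X_r-z)^2$,
$$\mathbb P(x^*\ge z)\le\mathbb Ee^{\kappa dn(x^*-z)}\le\prod_r\mathbb Ee^{dF(X_r)} .$$
Divide $[0,1]$ into finitely many intervals, with $z_0$ among the endpoints, on each of which $F$ varies by at most a given $\delta'>0$. Apply (17) and (18) at the endpoint of each interval nearest to $z_0$. This gives
$$\mathbb Ee^{dF(X_r)}\le e^{-d(J(z)-\delta'-o(1))}$$
uniformly in $r$. Letting $\delta'\to0$ proves the theorem. ∎

Lower tails follow on replacing $\mathbf x(0)$ by $\mathbf 1-\mathbf x(0)$. The proof shows that the rate is attained by moving every agent past the threshold in the first step.

The restriction to thresholds near the mean cannot be dropped in general. Let $p_0=0$, and let a fraction $0.02+o(1)$ of the agents start at $1$ and the rest at $0$. Then $J(1/2)=1-2\sqrt{0.02\cdot0.98}=0.72$.

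Now require that $\lfloor n/2\rfloor$ given agents have no link, in the first graph, to any other agent with value $0$. This event has probability $e^{-(0.49+o(1))n^2p}$. Conditionally on it, $\bar x(1)\to0.51$ in probability, and $\operatorname{var}(x^*\mid\mathbf x(1))\le1/n$. Hence $\mathbb P(x^*\ge1/2)\ge e^{-(0.49+o(1))n^2p}$, so the formula of Theorem 7 fails at $z=1/2$.

## V. Conclusions and Future Work

We have shown that the normalized consensus value over switching directed Erdős–Rényi graphs has the characteristic function of a weighted sum of independent variables, up to an error $C(1+t^4)/n$. The bound is uniform in the link probability and the initial conditions. It extends the variance formula of [1] to a description of the distribution for large networks, with both Gaussian and non-Gaussian limits. Under the assumptions of Theorem 7, we have also found the exact large deviation rate near the mean.

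We have not obtained a closed form for the law at fixed $n$. The large deviation rate far from the mean, and the rate for bounded expected degree, also remain to be determined.

## Appendix: Moment Estimates for One Row

We prove (6), assuming $n\ge4$ and $q\ge n^{-3}$. Put $\ell=1/(1+np)$, so that $\lambda\asymp q\ell$ by (2). We first show that, for $a,b\in\{1,2,3\}$,
$$\mathbb E\big[(N-m)_a\,w^b\,\mathbf 1_{m\ge1}\big]\lesssim(nq)^a\,\varepsilon\,\ell^b .\tag{19}$$
The left side equals $(N)_aq^a\,\mathbb E[(1+m')^{-b}\mathbf 1_{m'\ge1}]$, where $m'\sim\mathrm{Bin}(N-a,p)$. If $np\le1$, the last expectation is at most $np\lesssim\varepsilon\ell^b$. If $np>1$, it is at most
$$\mathbb E\frac{b!}{(m'+1)\cdots(m'+b)}\le\frac{b!}{((n-a)p)^b}\lesssim\varepsilon\ell^b .$$
This proves (19).

We have $s\le Z^2s_0$, where $s_0=w(N-m)\mathbf 1_{m\ge1}/N^2$. By (19), $\mathbb Es_0\lesssim\lambda\varepsilon/n$, which gives the bound on $\mathbb Es$. Lemma 1 gives $\mathbb E[Z^2(Z-1)^2]\lesssim\lambda$, so
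$$\mathbb E[s(Z-1)^2]\lesssim\lambda^2\varepsilon/n .$$

Next, $w-1/n=w(N-m)/n$ and $f-1/n=\lambda N/n$ are both nonnegative. Hence $(w-f)^2\le w^2(N-m)^2/n^2+\lambda^2$, and (19) gives
$$\mathbb E[s(w-f)^2]\lesssim\frac{\varepsilon\ell^3\big(nq+(nq)^3\big)}{n^4}+\frac{\lambda^3\varepsilon}n\lesssim\frac{\lambda^2\varepsilon}n\Big(\frac\ell{n^2q}+1\Big).$$
The ratio $\ell/(n^2q)$ is at most $2$. This is immediate if $q\ge1/2$, and otherwise it follows from $\ell\le2/n$ and $q\ge n^{-3}$. This proves the bound on $\mathbb E[sD^2]$. The bound on $\mathbb E[sD]$ follows by the Cauchy–Schwarz inequality.

If $\lambda\le1/2$, then $\mathbb E[D|V|]\le\mathbb ED^2/N\lesssim\lambda\varepsilon/n$. If $\lambda>1/2$, then
$$\mathbb E[D|V|]\le\mathbb E\big[(Z+2)(v+\varepsilon/n)\big]\lesssim\varepsilon/n\lesssim\lambda\varepsilon/n .$$

Finally, $u^4(m)_2\le Z^4w^2\mathbf 1_{m\ge1}$. The last bound in (6) thus follows from (19) with $a=b=2$.
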